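# Towards an Exact Theory of Pretraining Label Granularity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how strongly a neural network learns each level of a feature hierarchy, given the level of its pretraining labels. For a two-level hierarchy, Hong et al. proved that coarse-label training has error $\Omega(1)$ on hard test samples, while early-stopped fine-label training has error $o(1)$. We keep their convolutional ReLU network and training rule, and allow a hierarchy of *any fixed depth*, labels at *any level*, and a *finetuning* stage. We compute the response to every feature up to a factor $1+o(1)$, over superpolynomially many steps. We find that 1) features below the label level are learned in proportion to their frequency, 2) features above it are suppressed, by one logarithm per level when the branching is bounded, and 3) sufficiently long finetuning removes this suppression. These laws give a *sharp threshold* at which the error on hard samples jumps from $o(1)$ to $1-o(1)$. With two levels, they hold for every number of subclasses from $2$ to the largest that the dimension permits.

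## 1 Introduction

Image classifiers are often pretrained with many more classes than their target task has. Hong et al. (2023; 2024) explained the benefit of this practice in a model where each input contains a common feature of its superclass and a rare feature of its subclass. With coarse labels, the network hardly learns the rare features, and it errs when the common feature is missing. With fine labels, it learns both kinds.

Their theorems leave three questions open. First, label hierarchies usually have more than two levels, and one has to choose among them. Second, their fine-label guarantee concerns a time at which the outputs have only reached a small constant, long before the training loss is small, and they discuss finetuning only informally. Third, the bounds $\Omega(1)$ and $o(1)$ do not say how hard a sample must be before a network fails on it.

We answer these questions for their learner. The answer can be summarized as follows.

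> Pretraining favors the features *at* the label level. Finer features are weak because they are rare. Coarser features become relatively weak because they do not distinguish a label from its siblings. Finetuning restores the coarser features and preserves the gain on the finer ones.

Our contributions are the following.

- (*Feature strengths*) We give an asymptotic formula for the network's outputs at every depth and label level, during both pretraining and finetuning (Theorem 4.1, Proposition 4.2).
- (*Sharp error threshold*) We find the amount of misleading signal at which the prediction becomes wrong (Theorem 4.3). With $k$ subclasses per superclass in dimension $d$, this extends the earlier range $\operatorname{polyln}(d)\le k\le d^{0.4}$ to $2\le k\le d/2-1$. It also replaces the bound $\Omega(1)$ by the exact asymptotic error (Corollary 4.4).
- (*Role of finetuning*) Prolonged fine-label pretraining fails on a class of samples that coarse-label training handles. Leaf-level pretraining followed by long finetuning attains the best possible worst-case threshold (Corollary 4.5).

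## 2 Related Work

### 2.1 Theoretical work

The closest results are the two theorems of Hong et al. (2023), which reappear in Hong et al. (2024). The two-level data model, the learner and the hard samples are theirs. So is the method of following a few detector neurons that receive identical updates, together with the estimate $\Theta(1/k)$ for the relative strength of rare features under coarse labels. They build on the multi-view model and the thresholded ReLU analysis of Allen-Zhu & Li (2020; 2022).

Iterated logarithms appear in the analysis of gradient descent on a fixed, degenerate, linearly separable dataset by Soudry et al. (2018). We show that a label hierarchy produces such a cascade in a ReLU network with noisy inputs. Our approximation is uniform over polynomially many classes.

To obtain this uniformity, we combine two known ideas. Small gradient steps on a smooth convex loss are nonexpansive, as used for stability by Hardt et al. (2016). Tree-symmetric matrices decompose in a wavelet basis, as used for linear networks by Saxe et al. (2019). Together they yield an entrywise stability bound that does not depend on the number of classes or steps.

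Recent analyses of shortcut learning (LaBonte & Muthukumar, 2026) and of teacher–student finetuning (Boursier & Flammarion, 2026) concern different data models and questions.

### 2.2 Experimental work

Hong et al. (2023) observed that ImageNet transfer accuracy increases with pretraining granularity across several WordNet levels. Pirovano et al. (2025) found that fine labels do not always help. Malashin et al. (2025) reported that superclass structure emerges early in training and later fades from the representation. Our results give idealized counterparts of these observations. We report no new experiments.

## 3 Problem Formulation and Intuition

### 3.1 Notations and methodology

The hierarchy is a rooted tree of fixed depth $L\ge2$. Each node at depth $j-1$ has $k_j\ge2$ children, so depth $j$ has $K_j=k_1\cdots k_j$ nodes, with $K_0=1$. Let $V$ be the set of non-root nodes and $|u|$ the depth of $u$. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$, and $u\sim v$ if $u\preceq v$ or $v\preceq u$. The depth-$j$ ancestor of a leaf $z$ is $z_j$. Nodes at depth one are *superclasses*.

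Fix a *label level* $\ell\in\{1,\dots,L\}$. We pretrain for $T_1$ steps with labels $z_\ell$, and then finetune with the target labels $z_1$. The choice $\ell=1$ is the coarse baseline. Define
$$\rho_j=\min\{1,K_\ell/K_j\}.$$
This is the frequency, within a pretraining class, of each depth-$j$ feature that occurs in that class.

Asymptotic statements refer to the patch dimension $d\to\infty$, and constants may depend on $L$. *With high probability* means with probability $1-e^{-\Omega(\ln^2d)}$, jointly over the initialization, the training data and the test sample. We set
$$\lambda=\ln^{-5}d,\qquad H=\ln^{3/2}d,\qquad T=\lfloor e^H\rfloor .$$
The horizon $T$ exceeds every polynomial in $d$. Taking $T_1=T$ means that there is no finetuning.

### 3.2 Which features does a label level favor?

Consider the chain *bird*, *owl*, *barn owl*, with pretraining labels at the middle level. The barn owl feature occurs in only a fraction of owl images, so it receives that fraction of the gradient.

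The bird feature occurs in every owl image, but also in every gull image. Owl images push the owl output's response to this feature up, and gull images push it down. Confusions among birds cancel, leaving only the confusion between birds and other animals. That confusion disappears first, so the bird feature slows down while the owl feature keeps growing.

During finetuning, owls and gulls no longer compete. The bird and owl features then grow at the same rate.

## 4 Theory of Label Granularity

### 4.1 Source training data distribution

**Definition 4.1 (Features).** Every node $u\in V$ has a feature $\mathbf v_u\in\mathbb R^d$. The features are orthonormal, so $|V|\le d$. A *$u$-patch of amplitude $\alpha$* is $\alpha\mathbf v_u+\boldsymbol\zeta$, and a *noise patch* is $\boldsymbol\zeta$. Each $\boldsymbol\zeta\sim\mathcal N(0,\sigma_\zeta^2I_d)$ is drawn independently of all other choices.

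**Definition 4.2 (Easy samples).** An easy sample of leaf $z$ has $P$ patches. For each non-root $u\preceq z$, it contains $u$-patches with amplitudes in $[1-\iota,1+\iota]$. Their number lies in $(1\pm\lambda)s$ with high probability, where $s\ge1$. All other patches are noise patches.

Each training step uses a fresh batch of $N$ easy samples, with $N/K_L$ from each leaf.

### 4.2 Target data distribution assumptions

Finetuning uses the same input distribution. We allow more general inputs at test time, drawn independently of training.

**Definition 4.3 (Test inputs).** A test input has $P$ patches. They are feature patches with amplitudes in $[\ln^{-4}d,1+\iota]$, noise patches, and at most one *loud patch* $\boldsymbol\zeta^*\sim\mathcal N(0,\sigma_*^2I_d)$. Its *profile* $\mu_u$ is the total amplitude of its $u$-patches divided by $s$. We require $\sum_u\mu_u\le\ln d$.

**Definition 4.4 (Hard samples).** Let $\emptyset\ne J\subseteq\{1,\dots,L\}$, $1\le i\le L$ and $0\le\gamma\le\frac12\ln d$. A hard sample of *type $(J,i)$ and strength $\gamma$* retains the features of an easy sample only at the depths in $J$. It also contains a loud patch, and misleading patches of one depth-$i$ node $u^\dagger$ from another superclass, with $\mu_{u^\dagger}=\gamma$.

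The hard samples of Hong et al. have $L=2$, type $(\{2\},1)$, and strength $o(1)$ in probability.

### 4.3 Learner assumptions

We use the learner of Hong et al. Each node $y$ at depth $\ell$ has an output, or *head*,
$$F_y(X)=\sum_{r=1}^m\sum_{p=1}^P\sigma(\langle\mathbf w_{y,r},\mathbf x_p\rangle+b_{y,r}),\qquad \sigma(x)=\max\{x,0\}.$$
The predicted superclass $c$ maximizes $\widehat F_c=\max_{y\succeq c}F_y$. The weights start as independent $\mathcal N(0,\sigma_0^2I_d)$ vectors, and the biases start at $-\theta\sigma_0$.

The loss is the cross-entropy of $(F_y)$ during pretraining and of $(\widehat F_c)$ during finetuning, with ties in a maximum broken arbitrarily. Let $\psi_y(X)=-\partial\,\mathrm{loss}/\partial F_y$. The updates are
$$\Delta\mathbf w_{y,r}=\frac{\eta}{NP}\sum_{X}\psi_y(X)\sum_p\mathbf 1\{\langle\mathbf w_{y,r},\mathbf x_p\rangle+b_{y,r}>0\}\,\mathbf x_p,\qquad \Delta b_{y,r}=-\lambda\|\Delta\mathbf w_{y,r}\|_2 .$$
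Put
$$q=\mathbb P[\mathcal N(0,1)>\theta],\qquad n=mq,\qquad h=\frac{\eta ns^2}{PK_\ell}.$$
Here $n$ is roughly the number of neurons per head that detect a given feature, and $h$ is the effective step size.

We assume $hT_1\ge1/\ln d$ and conditions (P1)–(P4) of Appendix A. These cover the earlier parameter choices. They also allow the same width and initialization at every label level. We call a step $t\le T$ *admissible* if $ht\ge1/\ln d$. This excludes only an initial period in which the outputs on training samples are $o(1)$.

### 4.4 Main results: feature strengths and test error

We describe the network by $L$ numbers $a_1(t),\dots,a_L(t)$. Write $S_i=a_1+\dots+a_i$, with $S_0=0$, and for $j\le\ell$ set
$$Z_j=\sum_{i=0}^{j-1}c_ie^{S_i},\qquad c_i=\frac{K_\ell}{K_i}-\frac{K_\ell}{K_{i+1}}.$$
Define $a_j$ by $a_j(0)=0$ and $da_j/dt=hg_j$, where
$$g_j=\rho_j\frac{Z_{\min\{j,\ell\}}}{Z_\ell+e^{S_L}}\quad(t<T_1),\qquad g_j=\rho_j\frac{k_1-1}{k_1-1+e^{S_L}}\quad(t\ge T_1).\tag{1}$$
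Let $A=a_\ell$ and $a_{\min}=\min_ja_j$.

**Theorem 4.1 (Feature strengths).** *Let $X$ be a test input with profile $\mu$. With high probability, for all admissible $t$ and all heads $y$,*
$$F_y^{(t)}(X)=F^\circ+\Big(1+O\Big(\frac1{\ln d}\Big)\Big)\sum_{u\sim y}\mu_u\,a_{|u|}(t)+O\Big(\frac{a_{\min}(t)}{\ln d}\Big),$$
*where $F^\circ$ depends on neither $y$ nor $t$. Moreover, every sample of batch $t$ has loss at most $2K_\ell e^{-A(t)}$.*

Thus $a_j$ is the strength of the depth-$j$ features, and the additive error is small even relative to the weakest level. The next result describes these strengths.

**Proposition 4.2 (Dependence on the label level).** *The solution of (1) has the following properties.*

1. *(At the label level)* $\ \frac1L\ln(1+ht)\le A(t)\le\min\{ht,\ \ln(1+K_\ell ht)\}$.
2. *(Below it)* $\ a_j=\rho_jA$ *for* $j\ge\ell$.
3. *(Above it) For $j<\ell$ and $t\le T_1$,*
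$$\frac{e^{a_j}-1}{2K_j}\le a_{j+1}-a_j\le\frac{e^{a_j}-1}{k_j-1}.$$
*For $j=1$, the difference equals $\frac{1-1/k_2}{k_1-1}(e^{a_1}-1)$.*
4. *(Finetuning) For $t\ge T_1$,* $\ a_j(t)=a_j(T_1)+\rho_j\big(A(t)-A(T_1)\big)$.

If $K_{\ell-1}$ is bounded and $ht\to\infty$ during pretraining, part 3 gives $a_j=\ln a_{j+1}+O(1)$. From coarse to fine, the strengths are then asymptotic to
$$\dots,\quad\ln\ln A,\quad\ln A,\quad\underbrace{A}_{\text{label level}},\quad\frac A{k_{\ell+1}},\quad\frac A{k_{\ell+1}k_{\ell+2}},\quad\dots$$

**Theorem 4.3 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$ and define*
$$\gamma^*_{J,i}(t)=\frac{\sum_{j\in J}a_j(t)}{a_i(t)}.$$
*With high probability, the following hold at all admissible $t$. An easy test sample is classified correctly. A hard sample of type $(J,i)$ is classified correctly if $\gamma\le(1-\varepsilon)\gamma^*_{J,i}(t)$, and incorrectly if $\gamma\ge(1+\varepsilon)\gamma^*_{J,i}(t)$.*

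We first specialize this to the earlier setting.

**Corollary 4.4 (Two levels).** *Let $L=2$, $k_1=2$ and $k_2=k\in[2,d/2-1]$, and let $t$ be admissible.*

1. *With coarse labels, $\gamma^*_{\{2\},1}=1/k$. In the setting of Hong et al., where $k\ge s\ln^5d$ and the number of misleading patches is binomial with mean $s^\dagger$, the hard-sample error is $1-e^{-s^\dagger}+o(1)$.*
2. *With fine labels, $\gamma^*_{\{2\},1}>1$, with or without finetuning. In particular, the error on their hard samples is $o(1)$.*
3. *For the reversed type, coarse labels give $\gamma^*_{\{1\},2}=k$. Fine labels without finetuning give $\gamma^*_{\{1\},2}\le\ln(1+2A)/A$, which tends to zero as $ht\to\infty$.*

Two subclasses per superclass already separate the methods. At $k=2$ and $\gamma=3/4$, coarse training has error $1-o(1)$ and fine training has error $o(1)$. Part 3 shows that the comparable strength of common and rare features, which Hong et al. established at their stopping time, does not persist under continued pretraining.

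To compare label levels on all types at once, define the worst-case threshold
$$\Gamma=\min_{J,i}\gamma^*_{J,i}=\frac{a_{\min}}{\max_ja_j}\le1.$$
The value $1$ is the natural limit: at $\gamma=1$, a sample of type $(\{j\},j)$ can carry identical evidence for two superclasses.

**Corollary 4.5 (Granularity and finetuning).**

1. *Without finetuning, if $\ell\ge2$, $k_1=O(1)$ and $ht\to\infty$, then $\Gamma\to0$.*
2. *If finetuning continues until $A(T_1)=o(A(t))$, then*
$$\gamma^*_{J,i}=(1+o(1))\frac{\sum_{j\in J}\rho_j}{\rho_i},\qquad \Gamma=(1+o(1))\frac{K_\ell}{K_L}.$$

After long finetuning, worst-case robustness is therefore *proportional to the number of pretraining classes*, and leaf labels attain the limit $1$. The hypothesis of part 2 holds, for example, if $hT_1=\Theta(1)$ and $ht=\Theta(d)$. This takes polynomially many steps when $h\ge1/\operatorname{poly}(d)$.

## 5 Conclusion

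We computed the strength of every level of a feature hierarchy under every choice of label level, and derived the point at which classification fails. Fine-grained pretraining strengthens rare features, while finetuning restores the common features that pretraining leaves behind.

Like Hong et al., we assume a balanced tree, orthogonal features, easy training samples, a frozen output layer and a prescribed bias rule. Our stability argument uses the symmetry of the tree, so unbalanced hierarchies remain open.

# Appendix

## A Theory, Problem Setup

### A.1 Parameter choices

- **(P1)** $k_3\cdots k_L\le\sqrt d$. This is no restriction when $L=2$.
- **(P2)** $\iota\le\ln^{-7}d$, $\ \sigma_\zeta\le d^{-1/2}\ln^{-10}d$, and $\sigma_*\le\ln^{-6}d$.
- **(P3)** $m,N,P\le\operatorname{poly}(d)$, $\ n\ge\ln^{12}d$, and $q|V|\le\lambda$.
- **(P4)** $0<\sigma_0\le d^{-1.6}/(\sqrt m+n(d+s))$ and $0<\eta ns^2/P\le\lambda$.

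*Remark.* Hong et al. bound $\iota$ and $\sigma_*$ by inverse polylogarithms of unspecified degree, and (P2) fixes sufficient degrees. Their patch counts are binomial with mean $s\ge\ln^{15}d$, so they satisfy Definition 4.2 by Chernoff's bound. Both of their networks have $n=\Theta(d^{\kappa}/\sqrt{\ln d})$, $q\le d^{-1-\kappa}$ and $m=O(d^{2+2\kappa})$ for a constant $\kappa\in(0,0.1)$, with $\sigma_0,\eta=O(d^{-3})$. Hence (P3) and (P4) hold. Our conditions also permit width of order $|V|\ln^{17}d$ and batches with one sample per leaf.

### A.2 Plan of presentation

Appendix B controls individual neurons. Appendix C studies (1) and proves its stability. Appendix D shows that SGD follows (1), and Appendix E derives the test error.

## B Initialization Geometry and Noise

Put $\nu=d^{-1/2}\ln^{-9}d$ and $\omega=\ln^{-6}d$. Consider a neuron of head $y$ and suppress its indices. Write
$$\xi_u=\frac{\langle\mathbf w^{(0)},\mathbf v_u\rangle}{\sigma_0},\qquad \mathbf W_t=\mathbf w^{(t)}-\mathbf w^{(0)},\qquad \mathrm{pre}_t(\mathbf x)=\langle\mathbf w^{(t)},\mathbf x\rangle+b^{(t)}.$$
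The neuron is *active* on $\mathbf x$ if $\mathrm{pre}_t(\mathbf x)>0$. We also use the vector
$$\mathbf e_y=\sum_{u\succeq y}\mathbf v_u-\sum_{u\not\sim y}\mathbf v_u,\qquad\|\mathbf e_y\|\le\sqrt d.$$

**Definition B.1.** Let $U=\{u\in V:\xi_u>\theta-\omega\}$. The neuron is a *detector of $u$* if $U=\{u\}$ and $\xi_u\ge\theta+\omega$. It is *exceptional* if it is not a detector and $U$ contains a strict ancestor of $y$.

**Lemma B.1.** *The following hold with high probability.*

1. *For each node $u$, each head has $(1+O(\lambda))n$ detectors of $u$ and $O(\lambda n)$ other neurons with $u\in U$. Every neuron has $\|\mathbf w^{(0)}\|\le2\sigma_0\sqrt d$ and $\max_u|\xi_u|\le\ln d$.*
2. *Every training sample has $(1\pm\lambda)s$ patches for each node on its path.*
3. *Let $t\le T$, and let $\boldsymbol\zeta$ be the noise in a patch of batch $t$ or in a test patch that is not loud. Then $\|\boldsymbol\zeta\|\le\nu\sqrt d$, and $|\langle\boldsymbol\zeta,\mathbf e\rangle|\le\nu\|\mathbf e\|$ for all vectors $\mathbf e$ of the forms $\mathbf v_u,\mathbf e_y,\mathbf w^{(0)},\mathbf W_t$. The loud patch satisfies the same bounds with $\lambda$ in place of $\nu$.*

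*Proof.* Since $1/m\le q\le\lambda$, we have $1\le\theta=O(\sqrt{\ln d})$. The standard Gaussian density on $[\theta-\omega,\theta+\omega]$ is $O(\theta q)$, so this interval has probability $O(\theta\omega q)=O(\lambda q)$. Independently of $\xi_u$, the set $U$ contains another node with probability at most $2q|V|\le2\lambda$.

The two counts in part 1 are therefore binomial, with means $(1+O(\lambda))n$ and $O(\lambda n)$. Chernoff's bound applies because $\lambda^2n\ge\ln^2d$.

The other bounds in parts 1 and 3 are Gaussian and chi-squared tail bounds. In part 3, each listed vector is independent of the noise in question, and $\nu\ge\sigma_\zeta\ln d$, $\lambda\ge\sigma_*\ln d$. Part 2 follows from Definition 4.2. A union bound over the $e^{O(H)}$ events finishes the proof. ∎

We work on this event from now on. Each head has $O(\lambda n)$ exceptional neurons, and there are none if $\ell=1$.

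For $\mathbf x=\alpha\mathbf v_u+\boldsymbol\zeta$ with $0\le\alpha\le1+\iota$, we have $\mathrm{pre}_0(\mathbf x)=\sigma_0(\alpha\xi_u-\theta\pm2\ln^{-9}d)$. Since $\iota\theta+\ln^{-9}d=o(\omega)$,
$$\begin{aligned}&\mathrm{pre}_0(\mathbf x)<0&&\text{if }u\notin U\text{ or }\alpha=0,\\&\mathrm{pre}_0(\mathbf x)>0&&\text{for a detector of }u\text{, if }\alpha\ge1-\iota,\\&|\mathrm{pre}_0(\mathbf x)|\le3\sigma_0\ln d&&\text{always.}\end{aligned}\tag{2}$$

An update has the form $\Delta\mathbf w=\sum_p\kappa_p\mathbf x_p$. The sum runs over the active patches of the batch, and $\kappa_p=\eta\psi_y(X)/(NP)$ for the sample $X$ containing the patch. Summing over the steps before $t$, define

- $B=\sum\|\Delta\mathbf w\|$, so that $\|\mathbf W_t\|\le B$ and $b^{(t)}=b^{(0)}-\lambda B$;
- $G_u=\sum\kappa_p\alpha_p$, over active $u$-patches;
- $\mathcal M=\sum|\kappa_p|$, over active patches of strict ancestors of $y$.

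**Lemma B.2 (Pre-activations).** *Noise patches are never active. Suppose that every sample before step $t$ had $\psi_y\ge0$ if $z_\ell=y$, and $\psi_y\le0$ otherwise. Then every $u$-patch $\mathbf x$ of amplitude $\alpha$, in batch $t$ or in the test input, satisfies*
$$\big|\mathrm{pre}_t(\mathbf x)-\mathrm{pre}_0(\mathbf x)-\alpha G_u+\lambda B\big|\le\tfrac12\lambda B+4\nu\mathcal M.\tag{3}$$

*Proof.* We have
$$\mathrm{pre}_t-\mathrm{pre}_0=\alpha\langle\mathbf W_t,\mathbf v_u\rangle+\langle\mathbf W_t,\boldsymbol\zeta\rangle-\lambda B,\qquad|\langle\mathbf W_t,\boldsymbol\zeta\rangle|\le\nu B.$$
Taking $\alpha=0$ and using (2) proves the first claim.

For one step, let $M=\sum_p|\kappa_p|$, and let $M'$ be the part coming from strict ancestors of $y$. The sign assumption gives
$$\sqrt d\,\|\Delta\mathbf w\|\ge\langle\Delta\mathbf w,\mathbf e_y\rangle\ge(1-\iota)(M-M')-\nu\sqrt d\,M\ge M/2-M'.$$
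The noise in this step changes $\langle\mathbf w,\mathbf v_u\rangle$ by at most $\nu M$. Summing over steps,
$$|\langle\mathbf W_t,\mathbf v_u\rangle-G_u|\le2\nu\sqrt d\,B+2\nu\mathcal M.$$
Now (3) follows from $\alpha\le2$ and $\nu\sqrt d=o(\lambda)$. ∎

## C Reduced Dynamics

### C.1 Feature strengths

*Proof of Proposition 4.2.* Parts 2 and 4 are immediate from (1). So is $0<g_j\le\rho_jg_\ell$, which gives $a_j\le\rho_jA$.

Since $1\le Z_\ell\le K_\ell e^{S_{\ell-1}}$ and $1\le k_1-1\le K_\ell$, in both stages we have
$$\tfrac12e^{-LA}\le g_\ell\le\min\{1,K_\ell e^{-A}\}.$$
Integrating, and using $L\ge2$, proves part 1.

During pretraining, for $j<\ell$,
$$\frac{da_{j+1}}{da_j}=\frac{Z_{j+1}}{Z_j}=1+\frac{c_je^{S_{j-1}}}{Z_j}\,e^{a_j}.$$
We have $c_{j-1}\le Z_je^{-S_{j-1}}\le K_\ell$. Also, $c_{j-1}=(k_j-1)K_\ell/K_j$ and $c_j=(1-1/k_{j+1})K_\ell/K_j$. Hence the coefficient of $e^{a_j}$ lies between $1/(2K_j)$ and $1/(k_j-1)$. For $j=1$, it equals $c_1/c_0$. Integrating proves part 3. ∎

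For $j<\ell$, part 3 gives $a_{j+1}\le3a_j$ whenever $a_j\le1$. Thus $a_j\ge3^{-L}\min\{A,1\}$ for $j\le\ell$, and part 4 preserves this inequality during finetuning. Using also $K_\ell h\le\lambda$ and $\rho_L\ge1/d$, we obtain
$$A\le H,\qquad\rho_jA=O(Ha_j),\qquad a_L=O(Ha_{\min})\qquad(t\le T),\tag{4}$$
$$A=\Omega(1/\ln d),\qquad a_{\min}=\Omega\big(1/(d\ln d)\big)\qquad(t\text{ admissible}).\tag{5}$$

### C.2 A convex model

For an array $R=(R_{y,u})$, indexed by heads $y$ and nodes $u\in V$ with $u\sim y$, put
$$f_y(z;R)=\sum_{u\preceq z,\ u\sim y}R_{y,u}.$$
Define the loss of leaf $z$ by
$$\mathcal L_z=\ln\sum_ye^{f_y}-f_{z_\ell}\quad\text{(pretraining)},\qquad\mathcal L_z=\ln\big(1+(k_1-1)e^{-f_{z_\ell}}\big)\quad\text{(finetuning)}.$$
Let $\bar\psi_y(z;R)=-\partial\mathcal L_z/\partial f_y$ and $\Phi(R)=\frac{K_\ell}{K_L}\sum_z\mathcal L_z$. In either stage, $\Phi$ is convex and invariant under automorphisms of the tree, and
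$$-\partial_{y,u}\Phi(R)=\frac{K_\ell}{K_L}\sum_{z\succeq u}\bar\psi_y(z;R).$$
We identify $a(t)$ with the array whose $(y,u)$ entry is $a_{|u|}(t)$.

**Lemma C.1.** *For $u\sim y$ at depth $j$,*
$$-\partial_{y,u}\Phi(a)=g_j,\qquad\frac{K_\ell}{K_L}\sum_{z\succeq u}|\bar\psi_y(z;a)|\le2\rho_jg_\ell.\tag{6}$$
*If $\|D\|_\infty\le1$, then*
$$\bar\psi_y(z;a+D)=\bar\psi_y(z;a)+\langle\nabla\bar\psi_y(z;a),D\rangle+O\big(\|D\|_\infty^2\,|\bar\psi_y(z;a)|\big),\tag{7}$$
*and the linear term is $O(\|D\|_\infty|\bar\psi_y(z;a)|)$.*

*Proof.* At $R=a$, head $z_\ell$ outputs $S_L$. For $i<\ell$, there are $c_i$ heads whose last common ancestor with $z$ has depth $i$, and each outputs $S_i$. The pretraining softmax probability of head $y$ is therefore $p(y,z_\ell)$, where $p$ is a symmetric stochastic matrix with $1-p(y,y)=g_\ell$.

If $j\ge\ell$, each of the $K_L/K_j$ leaves below $u$ contributes $g_\ell$. If $j<\ell$, the normalized signed sum is $1-\sum_{y'\succeq u}p(y,y')=g_j$, and the normalized absolute sum is at most $2(1-p(y,y))$. During finetuning, exactly $\rho_jK_L/K_\ell$ leaves contribute, each with value $g_\ell$. This proves (6).

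Each $\bar\psi_y$ is either identically zero or, up to sign, a ratio of two positive sums of exponentials. Along the segment from $a$ to $a+D$, the exponents are affine with slopes at most $L\|D\|_\infty$ in absolute value. The first two derivatives of the logarithm of such a sum are a weighted mean and a weighted variance of the slopes. Hence the first two derivatives of $\ln|\bar\psi_y|$ are $O(\|D\|_\infty)$ and $O(\|D\|_\infty^2)$. Taylor's theorem gives the remaining claims. ∎

### C.3 Entrywise stability

A direct Grönwall argument would amplify errors by $e^{O(A)}$, and a Euclidean estimate alone would lose a power of the number of classes. The next lemma avoids both losses.

**Lemma C.2.** *Let $\Pi$ be any finite product of matrices $I-h\nabla^2\Phi(a(t))$, taken from either stage. For every array $\mathcal E$,*
$$\|\Pi\mathcal E\|_\infty\le2L(L+1)\max_{y,u}\frac{|\mathcal E_{y,u}|}{\rho_{|u|}}.$$

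*Proof.* By Lemma C.1, each Hessian has $\ell_\infty$ operator norm $O(1)$. It is also symmetric and positive semidefinite, so its eigenvalues lie in $[0,O(1)]$. Since $h\le\lambda$, every factor is a Euclidean contraction, and so is $\Pi$.

Split arrays into blocks according to $j=|u|$. A pair $(y,u)$ is determined by its deeper node. Block $j$ is thus a function on the $K_\ell/\rho_j$ nodes at depth $p_j=\max\{j,\ell\}$. We regard it as a function on the leaves that is constant below each such node. Its squared Euclidean norm is $K_\ell/\rho_j$ times its mean square.

Let $\mathsf E_i$ average a function over each subtree rooted at depth $i$. Put $\mathsf P_0=\mathsf E_0$ and $\mathsf P_i=\mathsf E_i-\mathsf E_{i-1}$. These are nonzero, mutually orthogonal projections, each with $\ell_\infty$ operator norm at most $2$.

Tree automorphisms fix $a(t)$, so they commute with $\Pi$. They act transitively on pairs of nodes with prescribed depths and a prescribed depth of last common ancestor. An entry of the block $\Pi_{jj'}$ therefore depends only on the depth of that ancestor. It follows that $\Pi_{jj'}$ is a linear combination of the $\mathsf E_i$ with $i\le\min\{p_j,p_{j'}\}$, or equivalently
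$$\Pi_{jj'}=\sum_{i=0}^{\min\{p_j,p_{j'}\}}\beta_i\mathsf P_i .$$

Place a nonzero function from the range of $\mathsf P_i$ in block $j'$, and zero in the other blocks. Euclidean contraction gives $\beta_i^2/\rho_j\le1/\rho_{j'}$. Since $\rho_j,\rho_{j'}\le1$, this implies $|\beta_i|\le1/\rho_{j'}$. So $\Pi_{jj'}$ has $\ell_\infty$ operator norm at most $2(L+1)/\rho_{j'}$. Summing over $j'$ proves the lemma. ∎

## D SGD Follows the Reduced Dynamics

For $u\sim y$, define
$$R_{y,u}(t)=\frac{ns\eta}{NP}\sum_{t'<t}\ \sum_{X\text{ in batch }t'}\psi_y(X)\sum_{u\text{-patches }p\text{ of }X}\alpha_p .$$
Define $Q_{y,u}(t)$ in the same way with $|\psi_y|$ in place of $\psi_y$. Put
$$D(t)=R(t)-a(t),\qquad\delta=\ln^{-13/4}d,\qquad\varepsilon_0=ns\sigma_0\ln d\le d^{-1.6}\ln d.$$
Then $\delta^2H^2=\lambda H=o(\delta)$ and $\delta H^2=o(1)$. Let $\phi_y(\mathbf x)$ be the contribution of a patch $\mathbf x$ to $F_y$.

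**Theorem D.1.** *On the event of Lemma B.1, the following hold at every step $t\le T$.*

1. *(Tracking)* $\ \|D(t)\|_\infty\le\delta A(t)$.
2. *(Activation) On batch $t$, a non-exceptional neuron is active only on $u$-patches with $u\in U$. A detector of $u\sim y$ in head $y$ is active on all $u$-patches.*
3. *(Loss derivatives) For a sample $X$ of leaf $z$ in batch $t$ and every head $y\succeq z_1$, we have $\psi_y(X)=(1+O(\lambda H))\,\bar\psi_y(z;R(t))$.*

*Moreover, $R_{y,u}=(1+O(\delta H))a_j$, where $j=|u|$. Every $u$-patch $\mathbf x$ of amplitude $\alpha$, in batch $t$ or in the test input, satisfies*
$$s\,\phi_y(\mathbf x)=\mathbf 1\{u\sim y\}\big[\alpha R_{y,u}+O(\lambda a_j+\alpha\lambda\rho_jA)\big]+O(\varepsilon_0+\lambda^2a_L).\tag{8}$$

*Proof.* We assume parts 1–3 at all steps before $t$ and prove every claim at step $t$. For $t=0$ the assumption is empty and all accumulated quantities are zero, so the argument includes the base case.

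**Step 1: tracking.** At an earlier step, part 3 and the patch counts give
$$\Delta R_{y,u}=h\frac{K_\ell}{K_L}\sum_{z\succeq u}(1+O(\lambda H))\,\bar\psi_y(z;R).$$
The same formula holds for $\Delta Q_{y,u}$ with absolute values. Each $g_j$ is at most $1$, and $\ln g_j$ is $O(1)$-Lipschitz in $a$. Hence $\Delta a_j=hg_j(1+O(h))$.

Apply (6) and (7), using $\|D\|_\infty\le\delta H$, $h\le\lambda$ and $\delta^2H^2=\lambda H$. At every earlier step $t'$ we obtain
$$D(t'+1)=\big(I-h\nabla^2\Phi(a(t'))\big)D(t')+\mathcal E(t'),\qquad|\mathcal E_{y,u}(t')|=O(\lambda H\rho_j\,\Delta A),\tag{9}$$
$$|\Delta R_{y,u}-\Delta a_j|=O(\delta H\rho_j\,\Delta A),\qquad\Delta Q_{y,u}\le3\rho_j\,\Delta A.\tag{10}$$
Unroll (9) from $D(0)=0$ and apply Lemma C.2 to each term. This gives $\|D(t)\|_\infty=O(\lambda HA)\le\delta A$, which is part 1.

For $j\le\ell$, part 1 and (4) give $R_{y,u}=(1+O(\delta H))a_j$. For $j>\ell$, the same estimate follows by summing (10), since $a_j=\rho_jA$. Summing (10) and using (4) also gives, for every $j$,
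$$\sum_{t'<t}|\Delta R_{y,u}|\le(1+O(\delta H^2))a_j,\qquad Q_{y,u}\le3\rho_jA.\tag{11}$$

**Step 2: activation.** Heads outside the true superclass always have $\psi_y\le0$. Together with part 3 at earlier steps, this verifies the sign assumption of Lemma B.2. By these signs and (11), every neuron of head $y$ satisfies
$$ns\mathcal M\le4LA,\qquad nsG_u\le3\rho_jA\ \ (u\sim y),\qquad G_u\le0\ \ (u\not\sim y).\tag{12}$$

Consider a detector of $u\sim y$. So far it has been active on exactly the $u$-patches, so $nsG_u=R_{y,u}$. The norms of the noise parts of its updates sum to at most $2\nu\sqrt d\,Q_{y,u}/(ns)$. By (4) and (11), this is $O(H\ln^{-9}d)\,a_j/(ns)$. The triangle inequality and Step 1 now give
$$a_j/2\le nsB\le2a_j.\tag{13}$$
In particular, $4\nu\mathcal M\le\lambda B/2$, by (4), (12) and $\nu H=o(\lambda)$.

Every other non-exceptional neuron has no strict ancestor of $y$ in $U$, and hence has $\mathcal M=0$. Thus (3) shows that all non-exceptional neurons satisfy
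$$\mathrm{pre}_0+\alpha G_u-2\lambda B\le\mathrm{pre}_t\le\mathrm{pre}_0+\alpha G_u.\tag{14}$$
If $u\notin U$, then $G_u=0$, and the neuron is inactive by (2). This applies to test patches as well. For a detector of $u\sim y$ and a training $u$-patch, (13) and (14) give
$$\mathrm{pre}_t\ge\mathrm{pre}_0+\frac{\alpha R_{y,u}-4\lambda a_j}{ns}>0.$$
Noise patches are inactive by Lemma B.2, so part 2 follows.

**Step 3: response to a patch.** Suppose $u\sim y$. By (2), (13) and (14), each of the $(1+O(\lambda))n$ detectors of $u$ outputs
$$\frac{\alpha R_{y,u}+O(\lambda a_j+\varepsilon_0)}{ns}.$$
Here we used that $R_{y,u}\ge0$ and that ReLU is $1$-Lipschitz. Any other active neuron is exceptional or has $u\in U$, so there are $O(\lambda n)$ of them. By (2), (3) and (12), each outputs at most
$$\frac{O\big(\varepsilon_0+\alpha\rho_jA+\nu A\,\mathbf 1\{\ell\ge2\}\big)}{ns}.$$

Suppose instead that $u\not\sim y$. There are $O(n)$ active non-exceptional neurons, and each outputs $O(\varepsilon_0)/(ns)$ by (12) and (14). Each of the $O(\lambda n)$ exceptional neurons outputs $O(\varepsilon_0+\nu A)/(ns)$ by (3) and (12).

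The terms involving $\nu A$ occur only if $\ell\ge2$. In that case (P1) gives $A\le\sqrt d\,a_L$, so $\lambda\nu A\le\lambda^2a_L$. Adding the contributions proves (8).

Apart from Lemma B.1, the constants in (8) use only $0\le R_{y,u}\le2a_j$ and the numerical bounds (12) and (13). They therefore do not grow during the induction.

**Step 4: loss derivatives.** Summing (8) over a training sample gives
$$F_y(X)=f_y(z;R)+O(\lambda A+\varepsilon_0).\tag{15}$$
The error is $O(\lambda H)$. It changes each softmax probability, and each sum of such probabilities, by a factor $1+O(\lambda H)$. This proves part 3 during pretraining.

During finetuning, $A=\Omega(1/\ln d)$ by (5), so the error in (15) is $o(A)$. For $y\ne z_\ell$, part 1 gives
$$f_{z_\ell}(z;R)-f_y(z;R)\ge(1-2L\delta)A.$$
Hence $z_\ell$ is the unique maximizing head in the true superclass, and the other heads there have $\psi_y=\bar\psi_y=0$. Every other superclass has $\widehat F_c=O(\lambda H)$. Consequently,
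$$\psi_{z_\ell}(X)=(1+O(\lambda H))\frac{k_1-1}{k_1-1+e^{f_{z_\ell}(z;R)}}.$$
This is part 3, and the induction is complete. ∎

## E Model Error after Training

*Proof of Theorem 4.1.* Noise patches contribute nothing. For a feature patch with $u\sim y$, Theorem D.1, (4) and $\alpha\ge\ln^{-4}d$ show that the bracket in (8) equals
$$\alpha a_j\big(1+O(\delta H+\lambda/\alpha+\lambda H)\big)=\alpha a_j\big(1+O(1/\ln d)\big).$$
There are at most $s\ln^5d$ feature patches. By (4) and (5), their additive errors contribute $O(\varepsilon_0\ln^5d+\lambda a_L)=O(a_{\min}/\ln d)$ to $F_y$.

If there is no loud patch, set $F^\circ=0$. Otherwise, Lemma B.1 gives
$$\mathrm{pre}_t(\boldsymbol\zeta^*)\le\mathrm{pre}_0(\boldsymbol\zeta^*)+\lambda\|\mathbf W_t\|-\lambda B\le\mathrm{pre}_0(\boldsymbol\zeta^*)\le\sigma_0\sqrt d.$$
Neurons with $U=\emptyset$ never move, and each head has only $O(nd)$ other neurons. Thus $\phi_y(\boldsymbol\zeta^*)$ differs from its initial value by $O(nd\,\sigma_0\sqrt d)$.

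Given $\boldsymbol\zeta^*$, this initial value has the same mean for every head. Call the mean $F^\circ$. As a function of the standardized initial weights, the initial value is $\sigma_0\sqrt m\|\boldsymbol\zeta^*\|$-Lipschitz. A $C$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Cx$ with probability at most $2e^{-x^2/2}$. Taking $x=\ln d$ and a union bound over heads, we obtain with high probability
$$\phi_y(\boldsymbol\zeta^*)=F^\circ+O\big(\sigma_0\sqrt d\,(\sqrt m+nd)\big)=F^\circ+O(d^{-1.1}).$$
By (5), this error is $O(a_{\min}/\ln d)$. The output formula follows.

Finally, (15) and Theorem D.1 give $F_{z_\ell}-F_y\ge A-o(1)$ on every training sample, for all $y\ne z_\ell$. Its loss in either stage is therefore at most $2K_\ell e^{-A}$. ∎

*Proof of Theorem 4.3.* Head $z_\ell$ is comparable with every retained node on the true path. Some head in the superclass of $u^\dagger$ is comparable with $u^\dagger$. Nodes in different superclasses are never comparable. Theorem 4.1 therefore gives
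$$\widehat F_c-F^\circ=\begin{cases}(1+o(1))\sum_{j\in J}a_j,&c=z_1,\\(1+o(1))\gamma a_i+o(a_{\min}),&c\preceq u^\dagger,\\o(a_{\min}),&\text{otherwise.}\end{cases}$$
Since $\sum_{j\in J}a_j\ge a_{\min}$, comparing these scores proves both claims about hard samples. For easy samples, use the same calculation with $J=\{1,\dots,L\}$ and $\gamma=0$. ∎

*Proof of Corollary 4.4.* Coarse labels give $a_2=a_1/k$. Fine-label pretraining gives
$$a_2=a_1+(1-1/k)(e^{a_1}-1).$$
Hence $a_2>a_1$ and $a_1\le\ln(1+2A)$, and finetuning preserves $a_2>a_1$. This proves all the stated thresholds.

For the hard samples of Hong et al., $\mathbb E\gamma=o(1)$, so $\gamma\le1/2$ with probability $1-o(1)$. Theorem 4.3 gives error $o(1)$ for fine labels.

With coarse labels, a sample without misleading patches is classified correctly with high probability. A single misleading patch already gives $\gamma\ge1/(s\ln^4d)\ge(\ln d)/k$, and then the sample is misclassified with high probability. In their setting, the binomial count has mean $s^\dagger=O(\ln^3d)$ and $\Omega(\sqrt d)$ trials. It is therefore zero with probability $e^{-s^\dagger}+o(1)$. ∎

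*Proof of Corollary 4.5.* Without finetuning, Proposition 4.2 gives $a_1\le\ln(1+2k_1A)$ and $A\to\infty$. Hence $\Gamma\le a_1/A\to0$.

With finetuning, we have $\rho_j(A(t)-A(T_1))\le a_j(t)\le\rho_jA(t)$. Thus $a_j=(1+o(1))\rho_jA$ for every $j$. Substituting this into the definitions of $\gamma^*_{J,i}$ and $\Gamma$ completes the proof. ∎
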